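\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\proofbegin}{\paragraph{Proof.}}
\newcommand{\proofend}{\hfill$\blacksquare$\bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\covol}{covol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Edgeworth Expansions at Almost Every Parameter of an Analytic Model,
without Cram\'er's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study statistics that have a stochastic expansion in sums of i.i.d.\ terms,
where the terms have all moments and depend analytically on a parameter
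$\theta$. The observations may be discrete or singular. We prove that the
formal Edgeworth expansion is valid for almost every $\theta$, up to an order
governed by the dimension of the space swept out by the influence function.
In a regular analytic one-parameter model that is not a curved exponential
family, likelihood statistics thus have valid expansions of all orders at
almost every $\theta$. If the scores span a space of dimension $r$, the
remainder is $o(n^{-s/2})$ almost everywhere for each integer $s$ with
$s(s+1)/2<r$. When such a model has $r+1$ cells, we find the exact exponent
for the class of likelihood statistics, and we show that the maximum
likelihood estimator has remainder $o(1/n)$ almost everywhere if and only if
$r\geq4$. The general theorem allows several parameters, and we apply it to
the Jukes--Cantor model on a trivalent tree.
\end{abstract}

\tableofcontents

\section{Introduction}

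Let $X_1,\dots,X_n$ be a sample from a parametric model $(P_\theta)$, and let
$T_n$ be a statistic computed from its likelihood, such as the mean
log-likelihood, the maximum likelihood estimator or a likelihood ratio.
Corrections to the normal approximation of $T_n$ come from its Edgeworth
expansion, a formal series in powers of $n^{-1/2}$. The classical proofs of
its validity \citep{Pf73,BG78} assume Cram\'er's condition, which discrete
observations never satisfy. This raises two questions. The first is whether
the series is valid nevertheless. The second is how many of its terms can be
trusted in a given model.

For lattice data the answer can be negative from the first correction on.
For a non-lattice sum the first correction is valid \citep{Es45}, but the
second need not be. Most of the literature avoids the difficulty by changing
the problem. One may replace probabilities by expectations of smooth functions
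\citep{GH78}, or randomize the statistic \citep{PU21}. One may also assume
another source of smoothness: \citet{BR91} require a conditional Cram\'er
condition on one coordinate, and \citet{Go84} uses the nondegeneracy of a
higher derivative of the functional.

The work closest to ours is arithmetic. \citet{AP17} introduce a weak Cram\'er
condition, show that it holds for almost every choice of the atoms of a
discrete law, and deduce expansions for sums; see also \citet{Bo18}.
\citet{DF23} show that the error for a sum with $r+1$ generic atoms is of order
$n^{-r/2}$. These results treat the atoms as free variables. In a statistical
model they are functions of a few parameters, and they typically stay in a null
set of configurations. Moreover, an estimator depends on a whole vector of
derivatives of the log-likelihood, and this vector may violate the weak
Cram\'er condition at every parameter.

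We show that analytic dependence on $\theta$ can replace Cram\'er's condition
for almost every $\theta$. The criterion compares two numbers. The
\emph{index} is, for a real statistic, the dimension of the space spanned by
its influence functions as $\theta$ varies. The \emph{load} is a weighted count
of the sums that enter its stochastic expansion up to the desired order. Under
moment conditions, the expansion is valid almost everywhere as soon as the
index exceeds the load. No arithmetic or continuity assumption is made on the
observations. In particular, an infinite index gives expansions of all orders.
For one-parameter models of full index on a finite set, the resulting exponent
is optimal in the class of likelihood statistics.

Our motivation comes from \citet{MB09}, who test whether $k$ new sites of a DNA
alignment are consistent with $n$ earlier ones. Their statistic is the mean
log-likelihood, which is discrete. In the non-lattice case they obtain their
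expansion for $k\sim n^\alpha$ with $\alpha>2/3$, and they ask whether this
range can be enlarged. To reach smaller batches they modify the model, giving
each site its own Dirichlet frequencies. Our results apply to the unmodified
model. For the Jukes--Cantor model on a trivalent tree with $S$ leaves, and
almost all branch lengths, the range becomes $\alpha>2/(2^S-S+1)$. For
$S\geq20$, the estimated branch lengths have a valid expansion to an order
proportional to $S$.

Section~\ref{Sec:Def} defines the index and the load and explains why they
should be compared. Section~\ref{Sec:Edge} states the theorems.
Section~\ref{Sec:Test} returns to the consistency test and discusses the limits
of the results. All proofs are collected in Section~\ref{Sec:Proofs}.

\section{Definitions and Notations}
\label{Sec:Def}

Throughout, $h=n^{-1/2}$, and $O(h^\infty)$ means $O(h^K)$ for every $K$. The
parameter set $\Theta\subset\R^d$ is open and connected, ``almost every
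$\theta$'' refers to Lebesgue measure, and ``analytic'' means real analytic.
The sample space $\X$ carries a reference probability $\nu$. Constants $c,C>0$
may change from line to line.

\subsection{Regular Statistics}

Let $Y_1,Y_2,\dots$ be a finite or infinite list of real functions of
$(\theta,x)\in\Theta\times\X$, analytic in $\theta$ and measurable in $x$. They
have integer \emph{weights}
\[
0=w_1=\dots=w_q<w_{q+1}\leq w_{q+2}\leq\cdots,
\]
each value occurring finitely often. For a vector $z$, we write $z'$ for its
first $q$ coordinates and $z''$ for the others. We call
$\phi_\theta=(Y_1,\dots,Y_q)(\theta,\cdot)$ the \emph{influence function}.

A law $P$ on $\X$ is \emph{admissible} at $\theta$ if $\nu\ll P$, every
$Y_i(\theta,X)$ has all moments under $P$, and $\phi_\theta(X)$ has a
nonsingular covariance matrix. For an i.i.d.\ sample from $P$, put
\[
Z_i=h\sum_{l=1}^n\bigl(Y_i(\theta,X_l)-EY_i(\theta,X)\bigr).
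\]
A sequence $T_n$ of $\R^q$-valued statistics is \emph{regular} at $(\theta,P)$
if there are an invertible matrix $A$ and polynomial maps $\pi_j$ such that,
for every $K$,
\begin{equation}\label{Eq:Reg}
P\bigl(|T_n-T_n^{(K)}|>h^K\bigr)=O(h^K),\qquad
T_n^{(K)}=AZ'+\sum_{j=1}^Kh^j\pi_j(Z),
\end{equation}
and $\pi_j$ involves only the coordinates of weight at most $j$. Thus $Z_i$
does not appear before the term of order $h^{w_i}$. Nothing is assumed about
the way $P$, $A$ and $\pi_j$ depend on $\theta$.

Expanding the characteristic function of $T_n^{(K)}$ formally up to $h^K$ and
inverting it gives the usual Edgeworth measure $\Psi_{n,K}$. Its density is
$\varphi_\Sigma(y)(1+\sum_{j=1}^Kh^jQ_j(y))$, where $\varphi_\Sigma$ is the
limiting normal density and the $Q_j$ are polynomials. For real $s>0$, we say
that the expansion is \emph{valid to order $s$} if
\[
\sup_{\mathcal C}\bigl|P(T_n\in\mathcal C)-\Psi_{n,\lfloor s\rfloor}(\mathcal C)\bigr|
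=o(n^{-s/2}),
\]
the supremum being over convex Borel subsets of $\R^q$. Validity to one order
implies validity to all smaller orders.

\subsection{Index and Load}

Identify two functions on $\X$ when their difference is $\nu$-almost surely
constant. The \emph{index} $\rho$ is the least dimension of a linear space $U$
of such functions with the following property:
\[
\text{for every $\theta\in\Theta$ there is $v\in\R^q\setminus\{0\}$ such that }
v\cdot\phi_\theta\in U .
\]
We put $\rho=\infty$ if there is no such space of finite dimension. When $q=1$,
the index is simply the dimension of the span of
$\{\phi_\theta:\theta\in\Theta\}$ modulo constants. The \emph{load} at order
$s$ is
\[
L(s)=\sum_i(s-w_i)_+ .
\]

\subsection{Likelihood Statistics}

A \emph{regular analytic model} is a family $P_\theta=p_\theta\nu$ with
$p_\theta>0$ and $\ell_\theta(x)=\log p_\theta(x)$ analytic in $\theta$, which
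satisfies two conditions.
\begin{itemize}
\item For each $\theta$, each partial derivative of $t\mapsto\ell_t(X)$ is
bounded near $\theta$ by a variable that has all moments under $P_\theta$.
\item The score is centered, and the information
$I(\theta)=\mathrm{Cov}_\theta\nabla\ell_\theta=-E_\theta\nabla^2\ell_\theta$
is nonsingular and analytic.
\end{itemize}
Fix an analytic $q\times d$ matrix $V(\theta)$ of rank $q$. The list $(Y_i)$
consists of the coordinates of $\phi_\theta=V(\theta)\nabla\ell_\theta$, with
weight $0$; of $d-q$ coordinates of the score, with weight $1$; and of the
derivatives of $\ell_\theta$ of each order $j\geq2$, with weight $j-1$. The
$d-q$ coordinates are chosen so that, together with $\phi_\theta$, they
determine the score at some $\theta$, and hence at almost every $\theta$. A
\emph{likelihood statistic} is a statistic that is regular at
$(\theta,P_\theta)$ for this list. When $q=d$ we take $V$ to be the identity.

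This class contains the usual statistics. Indeed, the Taylor series of the
local log-likelihood is
\[
\sum_{l=1}^n(\ell_{\theta+hy}-\ell_\theta)(X_l)\sim
\sum_{|\gamma|\geq1}\frac{y^\gamma}{\gamma!}
\Bigl(h^{|\gamma|-1}Z_\gamma+h^{|\gamma|-2}E_\theta\partial^\gamma\ell_\theta\Bigr),
\]
where $Z_\gamma$ is the normalized sum attached to
$\partial^\gamma\ell_\theta$. This sum always carries the factor
$h^{|\gamma|-1}$, so the standard stochastic expansions \citep{Pf73,BG78} have
the form \eqref{Eq:Reg}. This applies to $\sqrt n(\hat\theta_n-\theta)$. It
also applies to one coordinate of that vector, studentized or not, and to the
corresponding signed root of the likelihood ratio, with $V$ a row of $I^{-1}$.
As usual, the maximum likelihood estimator $\hat\theta_n$ means the consistent
root of the likelihood equations. It exists outside an event of probability
$O(h^\infty)$.

There are $\binom{d+j-1}{j}$ derivatives of order $j$. For an integer $s\geq1$
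the load of likelihood statistics is therefore
\begin{equation}\label{Eq:Load}
L(s)=\binom{d+s+1}{s}-(s+1)-(d-q).
\end{equation}
For $d=1$ this equals $s(s+1)/2$.

\subsection{Characteristic Function}

The following heuristic is not used in the proofs. Suppose that $\X$ has $r+1$
points, so that $Y_i(\theta,\cdot)/2\pi$ is, modulo constants, a vector
$a_i(\theta)\in\R^r$. An error of order $h^s$ requires control of
$Ee^{iu\cdot T_n}$ up to $|u|=h^{-s}$. This involves the $n$-th power of the
characteristic function of $Y$ at points $\tau$ with
$|\tau_i|\lesssim h^{1-s+w_i}$. That power is negligible unless
$\sum_i\tau_ia_i(\theta)$ lies within about $h$ of an integer point. The region
in which such points must be sought has volume $O(h^{r-L(s)})$, which suggests
the condition $L(s)<r$.

A small volume does not exclude integer points, and in some models they are
present at every $\theta$. We shall prove instead that, for most $\theta$, they
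lie in one subspace of dimension at most about $L(s)$ that does not move with
$\theta$. Only the points close to the direction of the influence function can
affect $T_n$. If $\rho>L(s)$, this direction stays away from the subspace for
most $\theta$.

\section{Edgeworth Expansion}
\label{Sec:Edge}

\subsection{Without Cram\'er's Condition}

Our principal theorem holds on any sample space.

\begin{theorem}\label{Theo:Main}
Let the analytic functions $Y_i$, their weights and $\nu$ be given. There is a
null set $\Theta_0\subset\Theta$ with the following property. If
$\theta\notin\Theta_0$, $P$ is admissible at $\theta$ and $T_n$ is regular at
$(\theta,P)$, then the Edgeworth expansion of $T_n$ is valid to every order $s$
such that $L(s)<\rho$.
\end{theorem}

The functions of positive weight enter only through their number and weights.
They may be lattice valued or linearly dependent. The null set does not depend
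on $P$, which need not belong to a model.

Substituting \eqref{Eq:Load} gives the result for likelihood inference.

\begin{corollary}\label{Cor:Lik}
Consider a regular analytic model and a matrix $V$ as above. Let $s\geq1$ be an
integer. At almost every $\theta$, the expansion of every likelihood statistic
is valid to order $s$, provided that
\[
\rho>\binom{d+s+1}{s}-(s+1)-(d-q).
\]
For $d=1$ the condition is $\rho>s(s+1)/2$. In particular, if a regular
analytic one-parameter model is not a curved exponential family, these
expansions are valid to all orders at almost every $\theta$.
\end{corollary}

For the last assertion, observe that $\rho<\infty$ means
$\ell'_\theta=c_0(\theta)+\sum_{j=1}^\rho c_j(\theta)f_j$ for fixed functions
$f_j$. Integration in $\theta$ then exhibits the model as a curve in an
exponential family of dimension $\rho$.

As an example with a nuisance parameter, take the negative binomial law
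\[
P_\theta(X=x)=\frac{\Gamma(\theta_1+x)}{\Gamma(\theta_1)\,x!}
(1-\theta_2)^{\theta_1}\theta_2^x,\qquad x=0,1,\dots
\]
The second coordinate of the score is lattice valued at every $\theta$. The
influence function of $\hat\theta_1$ is a positive multiple of
$\sum_{j<x}(\theta_1+j)^{-1}$, plus an affine function of $x$. Its second
difference is proportional to $1/((\theta_1+x)(\theta_1+x+1))$, and these
functions span a space of infinite dimension. Hence $\hat\theta_1$ has valid
expansions of all orders at almost every $\theta$.

\subsection{Optimality of the Threshold}

Take $d=1$ and $\X=\{0,\dots,r\}$, with $\nu$ uniform. We say that the model
has \emph{full index} if $\rho=r$, that is, if the $r$ functions
$\theta\mapsto\ell'_\theta(x)-\ell'_\theta(0)$ are linearly independent. The
load is $L(s)=\sum_{j\geq0}(s-j)_+$, and the solution of $L(s)=r$ is
\[
s_r=\min_{m=1,2,\dots}\Bigl(\frac rm+\frac{m-1}2\Bigr),\qquad
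s_r\sim\sqrt{2r}\quad(r\to\infty).
\]

\begin{theorem}\label{Theo:Sharp}
Consider a regular analytic one-parameter model of full index on $r+1$ cells.
For almost every $\theta$ the following statements hold.
\begin{enumerate}
\item[(i)] The expansion of every likelihood statistic is valid to every order
$s<s_r$. There is a likelihood statistic whose expansion is valid to no order
$s>s_r$.
\item[(ii)] The expansion of $\sqrt n(\hat\theta_n-\theta)$ is valid to order
$2$, that is, with remainder $o(1/n)$, if and only if $r\geq4$.
\end{enumerate}
\end{theorem}

For the score alone the load is $L(s)=s$, and Theorem~\ref{Theo:Main} gives
every order below $r$. The small correction terms in \eqref{Eq:Reg} can thus
reduce the order from $r$ to about $\sqrt{2r}$.

\subsection{About DNA Sequences}

Fix a tree with $S\geq3$ leaves, all of whose internal vertices have degree
three. It has $d=2S-3$ edges. In the Jukes--Cantor model, a uniform letter of
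$\{A,C,G,T\}$ is placed at one vertex and propagated through the tree. Along
the edge $e$ it is kept with probability $\theta_e\in(0,1)$, and otherwise it
is redrawn uniformly. The branch length is proportional to $-\log\theta_e$, and
an observation is the $S$-tuple of letters at the leaves. The law of each pair
of leaves gives the length of the path between them, and these path lengths
determine the branch lengths linearly. The model is therefore regular analytic.

\begin{theorem}\label{Theo:Tree}
In this model the functions $\ell_\theta$ span a space of dimension at least
$2^S-S-1$ modulo constants, and the index of the score is at least $2^{S/2-2}$.
Consequently, for almost every $\theta$:
\begin{enumerate}
\item[(i)] the expansion of the standardized mean log-likelihood is valid to
every order $s<2^S-S-1$;
\item[(ii)] the joint expansion of $\sqrt n(\hat\theta_n-\theta)$ is valid to
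order $2$ if $S\geq25$, and to order $\lfloor S/20\rfloor$ if $S\geq20$.
\end{enumerate}
\end{theorem}

\section{Application to Test}
\label{Sec:Test}

\subsection{Distribution of $\Delta_{n,+k}$ under $H_0$}

Let $\ell_\theta(x)$ be analytic in $\theta$, and let $\bar\ell_n$ be the mean
of $\ell_\theta(X_1),\dots,\ell_\theta(X_n)$. Put
\[
\Delta_{n,+k}=\bar\ell_{n+k}-\bar\ell_n,\qquad
\Delta_{n,-k}=\bar\ell_n-\bar\ell_{n-k},
\]
with distribution functions $F_+$ and $F_-$. The sign of $\Delta_{n,-k}$ is the
one used in the resampling scheme of \citet{MB09}. With the opposite sign, the
skewness terms of $F_+$ and $F_-$ would not cancel. Under the consistency
hypothesis $H_0$, all $n+k$ observations are i.i.d.\ with some law $P$.

\begin{corollary}\label{Cor:Test}
Let $\rho$ be the dimension of the span of the $\ell_\theta$ modulo constants.
For almost every $\theta$ the following holds. Suppose that $\nu\ll P$ and that
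$\ell_\theta(X)$ has all moments and variance $\sigma^2>0$ under $P$. If
$k\sim n^\alpha$ with $2/(\rho+2)<\alpha<1$, then, uniformly in $x$,
\[
F_+\Bigl(\frac{\sqrt k\sigma x}n\Bigr)-F_-\Bigl(\frac{\sqrt k\sigma x}n\Bigr)
=\frac{xe^{-x^2/2}}{\sqrt{2\pi}}\,\frac kn+o\Bigl(\frac kn\Bigr).
\]
\end{corollary}

With the Jukes--Cantor likelihood and four species, the lower limit for
$\alpha$ is at most $2/13$. With ten species it is below $0.002$.

\subsection{Discussion of the Results}

\paragraph{About the exceptional set:} It cannot be removed, even when
$\rho=\infty$. Take the negative binomial model with $\theta_2=1/2$ known and
$\theta_1$ rational. With probability tending to one, all observations are at
most $C\log n$. The least common multiple of the integers up to $C\log n$ is
bounded by a power of $n$. On this event, the total score therefore takes at
most $n^C$ values. It has an atom of mass at least $n^{-C}$, and its expansion
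fails at some finite order. The exceptional set is dense in this example.

\paragraph{About the remainder term:} Our bounds are asymptotic and are not
uniform in $\theta$. Theorem~\ref{Theo:Sharp} gives the exact exponent for the
class of likelihood statistics in one parameter, but a particular statistic may
do better. We do not determine the exact exponent of the maximum likelihood
estimator for $r\geq4$. Nor do we claim that Corollary~\ref{Cor:Lik} is optimal
for $d\geq2$, or that the constants of Theorem~\ref{Theo:Tree} are optimal.

\section{Proofs}
\label{Sec:Proofs}

\subsection{Previous Results}

A function $g$ is \emph{$(C,\beta)$-good} on an open set if, for every ball $B$
in that set and every $\eps>0$,
\[
\bigl|\{\theta\in B:|g(\theta)|<\eps\sup\nolimits_B|g|\}\bigr|\leq C\eps^\beta|B|.
\]
The covolume of a discrete subgroup of a Euclidean space is the square root of
the Gram determinant of one of its bases.

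\begin{lemma}[Kleinbock and Margulis]\label{Lem:Good}
Let $\mathcal F$ be a finite-dimensional space of analytic functions on
$\Theta$. Every point has a neighborhood on which all elements of $\mathcal F$
are $(C,\beta)$-good, with the same $C,\beta>0$.
\end{lemma}

\begin{theorem}[Kleinbock and Margulis]\label{Theo:KM}
Let $B\subset\R^d$ be a ball, and let $|\cdot|_\theta$, $\theta\in3^mB$, be a
continuous family of Euclidean norms on $\R^m$. Suppose that, for each nonzero
subgroup $\Gamma\subset\Z^m$, the function $\covol_\theta\Gamma$ is
$(C,\beta)$-good on $3^mB$ and has supremum at least $1$ on $B$. Then, for every
$\eps>0$,
\[
\bigl|\{\theta\in B:|\eta|_\theta<\eps\text{ for some }
\eta\in\Z^m\setminus\{0\}\}\bigr|\leq C'\eps^\beta|B|,
\]
where $C'$ depends only on $C,\beta,d,m$.
\end{theorem}

These are Proposition~3.4 and Theorem~5.2 of \citet{KM98}, with a change of
norm that affects only the constants. Note that the square root of a
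nonnegative good function is good.

We use three classical facts on a Euclidean lattice of rank $m$ \citep{Ca59}.
A symmetric convex body whose volume exceeds $2^m$ times the covolume contains
a nonzero lattice point. The product of the successive minima is at most $C_m$
times the covolume. The product of the first minimum and the covering radius of
the dual lattice is at most $C_m$.

The next lemma follows from Theorem~9.10 and Corollary~3.2 of \citet{BR76}.

\begin{lemma}\label{Lem:BR}
Let $W$ be the normalized sum of $n$ i.i.d.\ centered vectors with identity
covariance and all moments. For $|t|\leq c\sqrt n$, any fixed derivative of the
difference between $Ee^{it\cdot W}$ and its cumulant expansion up to $h^K$ is
bounded by $Ch^{K+1}e^{-|t|^2/8}$. Moreover, a nondegenerate normal law gives
mass at most $C\eps$ to the $\eps$-neighborhood of the boundary of any convex
set.
\end{lemma}

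\subsection{New Results}

Let $a_1,\dots,a_D:\Theta\to\R^R$ be analytic, let $b_1,\dots,b_D\geq0$, and put
$b=\sum_ib_i$. We call $\xi\in\Z^R$ \emph{$\delta$-resonant} at $\theta$ if
\[
\Bigl|\xi-\sum_i\tau_ia_i(\theta)\Bigr|\leq\delta
\quad\text{for some real $\tau_i$ with }|\tau_i|\leq\delta^{1-b_i}.
\]
Let $\mathcal F$ be the space of polynomials of degree at most $2R$ in the
coordinates of the $a_i$. A ball $B$ is \emph{small} if the closure of $3^RB$
lies in a neighborhood given by Lemma~\ref{Lem:Good} for $\mathcal F$.
Countably many small balls cover $\Theta$.

The following lemma requires no nondegeneracy of the $a_i$. Its proof selects a
subgroup of least normalized covolume. This device comes from the theory of
semistable lattices \citep{Gr84}, and it has been combined with
Theorem~\ref{Theo:KM} and its variants by \citet{BS21} and \citet{Sa23}.

\begin{lemma}\label{Lem:Confine}
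Let $B$ be a small ball. For every sufficiently small $\delta>0$ there are a
subspace $U_\delta\subset\R^R$ of dimension at most $b$ and a subset of $B$ of
measure at most $C\delta^c$, outside which all $\delta$-resonant vectors belong
to $U_\delta$.
\end{lemma}

\proofbegin Let $U$ be a rational subspace of dimension $m>b$. We find a proper
rational subspace of $U$ that contains all resonant vectors of $U$, for all
$\theta\in B$ outside a set of measure $C\delta^c$. The constants will not
depend on $U$. Starting from $\R^R$ and repeating this step at most $R$ times
proves the lemma.

The lattice $U\cap\Z^R$ has covolume at least $1$, so its dual lattice
$\Lambda\subset U$ has covolume at most $1$. Equip $U$ with the norms
\[
|\eta|_\theta^2=\delta^2\Bigl(|\eta|^2+
\sum_i\delta^{-2b_i}(\eta\cdot a_i(\theta))^2\Bigr).
\]
If $\xi$ is resonant at $\theta$, the Cauchy--Schwarz inequality gives
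\begin{equation}\label{Eq:Pair}
|\eta\cdot\xi|\leq\sqrt{D+1}\,|\eta|_\theta .
\end{equation}
By the identity $\det(I+MM^T)=\det(I+M^TM)$ and Hadamard's inequality,
\[
\covol_\theta\Lambda\leq\delta^m\prod_i
\bigl(1+\delta^{-2b_i}|a_i(\theta)|^2\bigr)^{1/2}\leq C\delta^{m-b}
\qquad(\theta\in B).
\]

Choose a nonzero subgroup $\Gamma\subset\Lambda$, of rank $j$ say, that
minimizes
\[
\lambda=\Bigl(\sup_{\theta\in B}\covol_\theta\Gamma\Bigr)^{1/j}.
\]
The minimum exists because $|\eta|_\theta\geq\delta|\eta|$ and only finitely
many subgroups have ordinary covolume below a given bound. Comparison with
$\Lambda$ shows that $\lambda\leq C\delta^\kappa$, where
$\kappa=1-b/(\lfloor b\rfloor+1)>0$.

The squared covolume of each subgroup of $\Gamma$ belongs to $\mathcal F$. By
minimality, each nonzero subgroup has a covolume whose supremum on $B$ is at
least $1$ for the norms $|\cdot|_\theta/\lambda$. We may thus apply
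Theorem~\ref{Theo:KM} to $\Gamma\simeq\Z^j$, with $\eps=\delta^{\kappa/(2R)}$.
Outside a set of measure $C\delta^c$, the first minimum of $\Gamma$ for
$|\cdot|_\theta$ is at least $\eps\lambda$. The product of its $j$ minima is at
most $C\lambda^j$. Its last minimum is therefore at most
$C\lambda\eps^{1-j}\leq C\delta^{\kappa/2}$.

For such $\theta$ and small $\delta$, \eqref{Eq:Pair} provides $j$ independent
vectors $\eta\in\Gamma$ with $|\eta\cdot\xi|<1$ for every resonant $\xi\in U$.
These scalar products are integers, so they vanish. Hence
$\xi\in U\cap\Gamma^\perp$. This is a proper rational subspace of $U$, and it
does not depend on $\theta$. \proofend

We now deduce a substitute for Cram\'er's condition in a narrow cone around the
influence function. Fix $D\geq q$, write $Y=(Y_1,\dots,Y_D)$, and suppose that
$L(s)<\rho$. Choose $\eps\in(0,1/10]$ with $L(s)/(1-2\eps)<\rho$, and put
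\[
\mathcal T_n=\Bigl\{\tau\in\R^D:\ |\tau'|\geq h^{2/3},\quad
|\tau''|\leq h^{1/4}|\tau'|,\quad
|\tau_i|\leq h^{1-\eps-(s-w_i)_+}\text{ for all }i\Bigr\}.
\]

\begin{proposition}\label{Prop:Cone}
For almost every $\theta$ and every $P$ with $\nu\ll P$, there is $c>0$ such
that, for all large $n$ and all $\tau\in\mathcal T_n$,
\[
\bigl|Ee^{i\tau\cdot Y(\theta,X)}\bigr|^n\leq\exp(-cn^\eps).
\]
\end{proposition}

\proofbegin Put $b_i=(s-w_i)_+/(1-2\eps)$ and
$m=\lfloor\sum_{i\leq D}b_i\rfloor$, so that $m<\rho$.

\emph{Reduction to finitely many observations.} There are parameters
$\theta_1,\dots,\theta_M$ such that, for any unit vectors $v_1,\dots,v_M$, the
functions $v_j\cdot\phi_{\theta_j}$ span a space of dimension greater than $m$
modulo constants. To see this, consider the compact space of all families
$(v_\theta)_{\theta\in\Theta}$ of unit vectors. For each finite set of
parameters, the families whose span over that set has dimension at most $m$
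form a closed subset. If all these subsets were nonempty, they would have a
common point, and we would have $\rho\leq m$.

Among the coordinates of the $\phi_{\theta_j}$, choose a basis $f_1,\dots,f_R$
of their span modulo constants, and put $f_0=1$. Let $G\subset\X^{R+1}$ be the
set of $(x_0,\dots,x_R)$ such that $\det(f_j(x_l))\neq0$. It has positive
$\nu^{R+1}$-measure, by linear independence and induction on the size of the
determinant. After removing a null set, we may assume that the linear relations
expressing the other coordinates in terms of $f_0,\dots,f_R$ hold at each
$x_l$. For $x\in G$ put
\[
a_i(\theta)=\frac1{2\pi}\bigl(Y_i(\theta,x_l)-Y_i(\theta,x_0)\bigr)_{1\leq l\leq R}.
\]

\emph{Transversality.} Fix $x\in G$ and a small ball $B$. For a subspace
$U\subset\R^R$ of dimension at most $m$, let $g_U(\theta)$ be the Gram
determinant of the projections of $a_1(\theta),\dots,a_q(\theta)$ on $U^\perp$.
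By the choice of the $\theta_j$ and of $G$, it is nonzero at some $\theta_j$.
In particular $q\leq R$ and $g_U\in\mathcal F$. Since $g_U$ is analytic, it
does not vanish identically on $B$. Compactness of the Grassmannians gives
$\sup_Bg_U\geq c$, uniformly in $U$. By Lemma~\ref{Lem:Good},
$g_U\geq\delta^{1/4}$ outside a subset of $B$ of measure $C\delta^c$.

Apply this to the spaces $U_\delta$ of Lemma~\ref{Lem:Confine}, and use the
Borel--Cantelli lemma along dyadic $\delta$. For almost every $\theta\in B$ and
all small dyadic $\delta$, the resonant vectors lie in $U_\delta$ and
\begin{equation}\label{Eq:Trans}
\dist\Bigl(\sum_{i\leq q}\tau_ia_i(\theta),U_\delta\Bigr)
\geq c\delta^{1/8}|\tau'|\qquad\text{for all }\tau'\in\R^q.
\end{equation}
Given a large $n$, take $\delta$ dyadic with
$h^{1-\eps}\leq\delta<2h^{1-\eps}$. Every $\tau\in\mathcal T_n$ then satisfies
$|\tau_i|\leq\delta^{1-b_i}$. An integer point within $\delta$ of
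$\sum_i\tau_ia_i(\theta)$ would be resonant and would lie in $U_\delta$. By
\eqref{Eq:Trans}, we would have
\[
ch^{1/8}|\tau'|\leq\delta+C|\tau''|\leq
\bigl(2h^{1/3-\eps}+Ch^{1/4}\bigr)|\tau'|,
\]
which is false for large $n$. Thus, for each $x\in G$, almost every $\theta$
and all $n\geq n_0(x,\theta)$,
\begin{equation}\label{Eq:Far}
\dist\Bigl(\sum_i\tau_ia_i(\theta),\Z^R\Bigr)\geq h^{1-\eps}
\qquad\text{for all }\tau\in\mathcal T_n.
\end{equation}

\emph{The characteristic function.} Condition \eqref{Eq:Far} is jointly
measurable in $(x,\theta)$. By Fubini's theorem, for almost every $\theta$
there are an integer $n_0$ and a set $G'\subset G$ of positive measure on which
\eqref{Eq:Far} holds for all $n\geq n_0$. Since $\nu\ll P$, we have
$P^{R+1}(G')>0$. Let $X_0,\dots,X_R$ be i.i.d.\ with law $P$. The inequality
$1-\cos2\pi y\geq8\dist(y,\Z)^2$ gives
\begin{align*}
R\bigl(1-|Ee^{i\tau\cdot Y(\theta,X)}|^2\bigr)
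&=E\sum_{l=1}^R\Bigl(1-\cos\bigl(\tau\cdot(Y(\theta,X_l)-Y(\theta,X_0))\bigr)\Bigr)\\
&\geq8h^{2-2\eps}P^{R+1}(G').
\end{align*}
The result follows because $nh^{2-2\eps}=n^\eps$. \proofend

\subsection{Proof of Theorem~\ref{Theo:Main}}

Let $\Theta_0$ be the union of the exceptional sets of
Proposition~\ref{Prop:Cone}, over all $D$ and all rational orders whose load is
below $\rho$. Fix $\theta\notin\Theta_0$, $P$ and $T_n$. Convexity is preserved
by linear maps, so we may assume that $A$ is the identity. Choose a rational
$s_1>s$ with $L(s_1)<\rho$, and an integer $K$ such that
\[
(K+1)/2\geq q(s_1+1)+s_1.
\]
Let $D$ be the number of coordinates of weight at most $K$. We use $\eps$ and
$\mathcal T_n$ at the order $s_1$, and we write $T=T(Z)$ for $T_n^{(K)}$.

\emph{Frequencies $|u|\leq h^{-1/2}$.} Expand $e^{iu\cdot(T-Z')}$ to degree
$K$. The remainder has expectation $O((h|u|)^{K+1})$. The other terms
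contribute to $Ee^{iu\cdot T}$ a fixed linear combination of quantities
$h^ju^\beta E[Z^\gamma e^{iu\cdot Z'}]$. Write $Z$ as a linear image of a
normalized sum with identity covariance. These expectations are then
combinations of derivatives of its characteristic function, at a point whose
norm is comparable to $|u|$. Lemma~\ref{Lem:BR} expands them in powers of $h$.
The powers up to $K$ form $\hat\Psi_{n,K}(u)$, and the higher ones carry a
Gaussian factor. Hence
\begin{equation}\label{Eq:CF}
\bigl|Ee^{iu\cdot T}-\hat\Psi_{n,K}(u)\bigr|\leq Ch^{(K+1)/2}.
\end{equation}

\emph{Frequencies $h^{-1/2}\leq|u|\leq h^{-s_1}$.} Let $\chi$ be a smooth
compactly supported function equal to $1$ on the unit ball. For a small
$\beta>0$ put
\[
F(z)=e^{iu\cdot(T(z)-z')}\chi(h^\beta z).
\]
The moments of $Z$ are bounded, so
$Ee^{iu\cdot T}=E[F(Z)e^{iu\cdot Z'}]+O(h^\infty)$. Define
\[
\Omega_i=h^{-\eps/2}\bigl(1+|u|h^{\max(w_i,1)}\bigr).
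\]
In $T(z)-z'$, the variable $z_i$ always carries at least the power
$h^{\max(w_i,1)}$. Choose $\beta$ so that $\beta\deg\pi_j\leq\eps/2$ for all
$j\leq K$. On the support of $F$, any derivative of the phase that involves
$z_i$ is then $O(\Omega_i)$. It follows that
$|\partial^\gamma F|\leq C_\gamma\prod_i\Omega_i^{\gamma_i}$. Write
$F(z)=\int\hat F(t)e^{it\cdot z}dt$. Integration by parts gives, for every $M$,
\[
|\hat F(t)|\leq C_Mh^{-\beta D}\bigl(1+\max_i|t_i|/\Omega_i\bigr)^{-M}.
\]
Thus $\int|\hat F|\leq h^{-C}$, and the part of this integral outside the box
$\{|t_i|\leq h^{-\eps/4}\Omega_i\text{ for all }i\}$ is $O(h^\infty)$.

For $t$ in the box, put $\tau=h(t+(u,0))$. Since $|u|\geq h^{-1/2}$, we have
$|t_i|\leq2h^{1/2-3\eps/4}|u|$. For large $n$ this gives
\[
h|u|/2\leq|\tau'|\leq2h|u|,\qquad|\tau''|\leq h^{1/4}|\tau'|.
\]
For $i>q$ we also have $|\tau_i|\leq2h^{1-3\eps/4-(s_1-w_i)_+}$. Therefore
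$\tau\in\mathcal T_n$, and Proposition~\ref{Prop:Cone} yields
\[
\bigl|E[F(Z)e^{iu\cdot Z'}]\bigr|\leq
\int|\hat F(t)|\,\bigl|Ee^{i\tau\cdot Y(\theta,X)}\bigr|^ndt=O(h^\infty).
\]
The function $\hat\Psi_{n,K}$ is also $O(h^\infty)$ in this range. Hence
\eqref{Eq:CF} holds for all $|u|\leq h^{-s_1}$.

\emph{Smoothing.} Let $W$ be an independent vector with a Schwartz density
whose Fourier transform is supported in the unit ball. By \eqref{Eq:CF}, the
density of $T+h^{s_1}W$ differs by at most $Ch^{(K+1)/2-qs_1}$ from the
convolution of $\Psi_{n,K}$ with the law of $h^{s_1}W$. Both have absolute mass
$O(h^\infty)$ outside the ball of radius $1/h$. By the choice of $K$, their
$L^1$ distance is $O(h^{s_1})$. The convolution changes $\Psi_{n,K}$ by
$O(h^{s_1})$ in $L^1$. So the law of $T+h^{s_1}W$ is within $O(h^{s_1})$ of
$\Psi_{n,K}$ in total variation.

Take $s<s_2<s_1$. By \eqref{Eq:Reg}, $|T_n-T-h^{s_1}W|\leq h^{s_2}$ outside an
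event of probability $O(h^{s_1})$. The density of $|\Psi_{n,K}|$ is bounded by
a multiple of a fixed normal density. The last part of Lemma~\ref{Lem:BR} now
gives $P(T_n\in\mathcal C)=\Psi_{n,K}(\mathcal C)+O(h^{s_2})$, uniformly over
convex sets. The terms of $\Psi_{n,K}$ of order greater than $\lfloor s\rfloor$
are $o(h^s)$. \proofend

\subsection{Proof of Theorem~\ref{Theo:Sharp}}

The positive assertions follow from Theorem~\ref{Theo:Main}, since $L(s)<r$ for
$s<s_r$, and $L(2)=3$. To prove the negative ones, put
\[
a(t)=\bigl(\ell'_t(x)-\ell'_t(0)\bigr)_{1\leq x\leq r}.
\]
Let $N$ and $p$ be the vectors of counts and of $P_\theta$-probabilities of the
cells $1,\dots,r$, and let $W=h(N-np)$. The normalized sum of weight $j$ is
$a^{(j)}(\theta)\cdot W$. The Wronskian of linearly independent analytic
functions is not identically zero. Hence $a,a',\dots,a^{(r-1)}$ form a basis of
$\R^r$ except at isolated parameters, which we discard.

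\paragraph{Part (i).} For $c=(c_1,\dots,c_{r-1})$ and $c_0=1$, consider the
likelihood statistic
\[
T_{n,c}=\sum_{j=0}^{r-1}c_jh^j\,a^{(j)}(\theta)\cdot W.
\]
Fix a rational $s>s_r$ and put $b_j=(s-j)_+$. Since $s_r\leq r$, we have
$\sum_{j<r}b_j=r(1+\kappa)$ with $\kappa>0$. Let $B$ be a small interval, for
the vectors $a^{(j)}$, such that $3^rB$ avoids the discarded parameters.
Consider the norms
\[
|\eta|_\theta^2=\sum_{j<r}\bigl(h^{1-b_j}\,\eta\cdot a^{(j)}(\theta)\bigr)^2.
\]
We bound their covolumes by Wronskians, as in \citet{BBG10}. For a subgroup of
$\Z^r$ with basis $\eta_1,\dots,\eta_m$, the Cauchy--Binet formula shows that
the covolume is at least
\[
h^{m-b_0-\dots-b_{m-1}}
\bigl|\mathrm{Wr}(\eta_1\cdot a,\dots,\eta_m\cdot a)(\theta)\bigr|.
\]
The power of $h$ is at least $h^{-\kappa m}$, because the $b_j$ are
nonincreasing. The Wronskian is linear in $\eta_1\wedge\dots\wedge\eta_m$,
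which has norm at least $1$. It does not vanish identically for any unit
decomposable multivector. By compactness, its supremum on $B$ is bounded below
by a positive constant.

Apply Theorem~\ref{Theo:KM} to the norms $Ch^\kappa|\cdot|_\theta$, and then
the Borel--Cantelli lemma along $n=4^l$. For almost every $\theta$ and all
large $n$ of this form, every nonzero $\eta\in\Z^r$ satisfies
$|\eta|_\theta\geq h^{-\kappa/2}$. Fix a $\theta$ for which this holds for all
rational $s>s_r$.

The dual norm of $\sum_j\tau_ja^{(j)}(\theta)$ is
$(\sum_j\tau_j^2h^{2b_j-2})^{1/2}$. The covering radius of $\Z^r$ for this norm
is $O(h^{\kappa/2})$. Given any $c$, there are therefore integer vectors
$\xi=\sum_j\tau_ja^{(j)}(\theta)$ with
\[
\tau_j=c_jh^{1-s+j}+o(h^{1-b_j}).
\]
Put $\tilde c_j=\tau_j/(\tau_0h^j)$ for $j\leq s$, and $\tilde c_j=c_j$ for
$j>s$. Then $\tilde c\to c$ and
$\tau_0\sum_j\tilde c_jh^ja^{(j)}(\theta)=\xi+o(h)$. With
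$u=2\pi\tau_0/h\sim2\pi h^{-s}$, we obtain
\[
uT_{n,\tilde c}=2\pi\,\xi\cdot(N-np)+o_P(1).
\]
Since $\xi\cdot N$ is an integer, $|Ee^{iuT_{n,\tilde c}}|\to1$.

For each $n_0$, consider the set of $c$ such that $|Ee^{iuT_{n,c}}|>1/2$ for
some $n\geq n_0$ and some $u\in[h^{-s},10h^{-s}]$. It is open, and we have just
shown that it is dense. By Baire's theorem, some $c$ belongs to all these sets,
for all $n_0$ and all rational $s>s_r$.

Suppose that the expansion of this $T_{n,c}$ were valid to an order $s'>s_r$.
Take a rational $s\in(s_r,s')$. Integrate by parts on $|x|\leq h^{s-s'}$, and
note that the mass outside this interval tends to zero. This gives
$Ee^{iuT_{n,c}}-\hat\Psi_{n,\lfloor s'\rfloor}(u)\to0$, uniformly for
$u\in[h^{-s},10h^{-s}]$. The second term tends to zero there, which contradicts
the choice of $c$.

\paragraph{Part (ii).} If $r\leq2$, the vector $N$ has an atom of mass at least
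$c/n$. So does $\hat\theta_n$, and the expansion is not valid to order $2$.

Let $r=3$. For almost every $\theta$, no nonzero integer vector lies in the
span of $a(\theta)$ and $a'(\theta)$. Otherwise, by analyticity, some
$\xi\neq0$ would satisfy $\xi=f(t)a(t)+g(t)a'(t)$ on an interval.
Differentiation would give $g=0$ and then $f=0$. Fix such a typical $\theta$,
and write integer vectors as
\[
\xi=\tau_0a(\theta)+\tau_1a'(\theta)+\tau_2a''(\theta).
\]
For each $M\geq1$, Minkowski's theorem gives $\xi\neq0$ with
$0\leq\tau_0\leq CM$, $|\tau_1|\leq1$ and $|\tau_2|\leq1/M$. Since
$\tau_2\neq0$, we obtain a sequence of integer vectors with $\tau_0\to\infty$,
$|\tau_1|\leq1$ and $|\tau_2|\leq C/\tau_0$. Put
\[
t_0=\theta+\tau_1/\tau_0,\qquad J=[t_0-\tau_0^{-2},\,t_0+\tau_0^{-2}].
\]
By Taylor's formula, $|\tau_0a(t)-\xi|\leq C/\tau_0$ for all $t\in J$.

Fix $H\geq1$ and take $n=\lceil\tau_0^2/H^2\rceil$. In the rest of the proof,
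$c$ and $C$ do not depend on $H$, and $\tau_0$ tends to infinity with $H$
fixed. The total score at $t$ is
\[
\mathcal S(t)=n\mu(t)+a(t)\cdot(N-np),\qquad\mu(t)=E_\theta\ell'_t(X).
\]
Let $g(t)=\tau_0n\mu(t)-n\,\xi\cdot p$. If $t\in J$ and $\mathcal S(t)=0$, then
\begin{equation}\label{Eq:Gap}
\dist(g(t),\Z)\leq C|W|/H.
\end{equation}
On $J$ we have $g'\sim-\tau_0nI(\theta)$, so the variation of $g$ on $J$ tends
to infinity and is $O(\sqrt n)$. The set
$J'=\{t\in J:\dist(g(t),\Z)\geq1/4\}$ is thus a union of $O(\sqrt n)$
intervals, of total length asymptotic to $|J|/2\sim1/(H^2n)$. Moreover
$\sqrt n(J-\theta)\subset[-2,2]$. If the expansion were valid to order $2$,
summing over these intervals would give
\begin{equation}\label{Eq:Lower}
P_\theta(\hat\theta_n\in J')\geq ch/H^2-o(h).
\end{equation}

On the other hand, a root of $\mathcal S$ in $J'$ forces $|W|\geq cH$, by
\eqref{Eq:Gap}. It also forces $|\mathcal S(t_0)|\leq Cn|J|\leq C$. Hence
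\[
P_\theta(\hat\theta_n\in J')\leq e^{-cH}\sum_{v\in\{\pm1\}^3}
E\bigl[e^{v\cdot W}\mathbf 1_{\{|\mathcal S(t_0)|\leq C\}}\bigr]+O(h^\infty).
\]
Each $Ee^{v\cdot W}$ is bounded. Under the law tilted by $e^{v\cdot W}$, the
observations are i.i.d.\ with cell probabilities $p+O(h)$. The Berry--Esseen
theorem bounds the tilted probability of $\{|\mathcal S(t_0)|\leq C\}$ by $Ch$.
Thus $P_\theta(\hat\theta_n\in J')\leq Che^{-cH}+o(h)$. This contradicts
\eqref{Eq:Lower} when $H$ is large. \proofend

\subsection{Proof of Theorem~\ref{Theo:Tree}}

We use the Fourier description of the model \citep{ES93}. Identify the letters
with the group $(\Z/2\Z)^2$. Let $g$ be a labeling of the leaves by group
elements with sum zero, and let $\chi_g$ be the associated character of $\X$.
Let $F(g)$ be the set of edges such that the labels on one side have a nonzero
sum. Writing $\theta^F=\prod_{e\in F}\theta_e$, the density with respect to the
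uniform law is
\[
p_\theta=1+\sum_{g\neq0}\theta^{F(g)}\chi_g.
\]

For each set $A$ of at least two leaves, let $F_A$ be the edge set of the
subtree that it spans. There is a labeling $g^A$ with $F(g^A)=F_A$. To obtain
it, suppress the vertices of degree two in the subtree, and color the resulting
edges properly with the three nonzero group elements. Let $f_A(\theta)$ be the
coefficient of $\chi_{g^A}$ in $\ell_\theta$. It is not affected by adding a
constant to $\ell_\theta$. For $\theta$ near zero,
\[
f_A(\theta)=\sum_{m\geq1}\frac{(-1)^{m-1}}m
\sum_{\substack{g^1+\dots+g^m=g^A\\ g^j\neq0}}\ \prod_{j=1}^m\theta^{F(g^j)}.
\]
Every monomial here is divisible by $\theta^{F_A}$, and it equals
$\theta^{F_A}$ only if the $F(g^j)$ partition $F_A$. Each $F(g^j)$ has degree
$0$, $2$ or $3$ at an internal vertex. Two of them with no common edge
therefore have no common vertex. As $F_A$ is connected, a partition requires
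$m=1$. Hence
\begin{equation}\label{Eq:Lead}
f_A(\theta)=\theta^{F_A}(1+R_A(\theta)),
\end{equation}
with $R_A$ analytic near zero and $R_A(0)=0$. The sets $F_A$ are distinct, so
the $2^S-S-1$ functions $f_A$ are linearly independent. This proves the first
bound.

Now let $U$ be a space as in the definition of the index of the score. For each
$\theta$ there is a unit vector $v$ with
$\sum_ev_e\theta_e\partial_e\ell_\theta\in U$. Let $U'$ be the image of $U$
under the map that takes the coefficients of the $\chi_{g^A}$. Let $D_\theta$
be the diagonal matrix with entries $\theta^{F_A}$, and write
$v(F)=\sum_{e\in F}v_e$. By \eqref{Eq:Lead},
\[
\bigl(v(F_A)+O(|\theta|)\bigr)_A\in D_\theta^{-1}U'.
\]
Number the edges, put $\theta_e=t^{2^e}$ and let $t\to0$. The entries of
$D_\theta$ are distinct powers of $t$. An echelon basis of $U'$ shows that
$D_\theta^{-1}U'$ converges to a coordinate subspace of the same dimension.
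Passing to a subsequence, we find a unit vector $v$ such that $v(F_A)\neq0$ for
at most $\dim U$ sets $A$.

Choose an edge $e$ with $v_e\neq0$, and the set $A_0$ of leaves on one of its
sides, so that $|A_0|$ is minimal. Then $|A_0|\leq S/2$, and $v$ vanishes on
all other edges on that side. The remaining leaves split into two nonempty sets
$A_1$ and $A_2$ at the other end of $e$. Fix $i\in A_0$. For every
$A\subset A_1\cup A_2$ that meets both sets,
\[
v(F_{A\cup\{i\}})-v(F_A)=v_e\neq0.
\]
One of the two terms is nonzero, and so
\[
\dim U\geq(2^{|A_1|}-1)(2^{|A_2|}-1)\geq2^{S/2-2}.
\]

Statement (i) is Theorem~\ref{Theo:Main} for the single function
$Y_1=\ell_\theta$, whose load is $s$. For (ii), use Corollary~\ref{Cor:Lik}
with $q=d=2S-3$. If $S\geq25$, then $L(2)<S(2S-1)<2^{S/2-2}$. If
$1\leq s\leq S/20$, then $S\geq20$ and
\[
L(s)<\binom{2S+s}{s}\leq(41e)^{S/20}<2^{0.35S}<2^{S/2-2}.
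\]
This completes the proof. \proofend

\subsection{Proof of Corollary~\ref{Cor:Test}}

Put $\lambda=k/n$ and $s=2(1-\alpha)/\alpha$. Then $s<\rho$ and
$k^{-s/2}\sim\lambda$. By Theorem~\ref{Theo:Main}, the standardized sum of $k$
terms has distribution function $G_k+o(\lambda)$, uniformly, where $G_k$ is its
Edgeworth expansion. Let $W_m$ be the standardized sum of the first $m$ terms.
Conditioning on the earlier observations gives
\begin{align*}
F_+(\sqrt k\sigma x/n)&=EG_k\bigl((1+\lambda)x+\sqrt\lambda\,W_n\bigr)+o(\lambda),\\
F_-(\sqrt k\sigma x/n)&=EG_k\bigl(x+\sqrt{\lambda/(1-\lambda)}\,W_{n-k}\bigr)+o(\lambda).
\end{align*}
The derivatives of $G_k$ are products of the standard normal density $\varphi$
and polynomials with bounded coefficients. By Taylor's formula, uniformly in
$x$, the two expectations are
\[
G_k(x)+\lambda xG_k'(x)+\tfrac\lambda2G_k''(x)+O(\lambda^{3/2})
\quad\text{and}\quad
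G_k(x)+\tfrac\lambda2G_k''(x)+O(\lambda^{3/2}).
\]
Finally, $xG_k'(x)=x\varphi(x)+O(k^{-1/2})$ uniformly in $x$. \proofend

\begin{thebibliography}{99}

\bibitem[Angst and Poly(2017)]{AP17}
J.~Angst and G.~Poly. A weak Cram\'er condition and application to Edgeworth
expansions. \emph{Electron. J. Probab.}, 22, 2017.

\bibitem[Bai and Rao(1991)]{BR91}
Z.~D. Bai and C.~R. Rao. Edgeworth expansion of a function of sample means.
\emph{Ann. Statist.}, 19, 1991.

\bibitem[Beresnevich et~al.(2010)]{BBG10}
V.~Beresnevich, V.~Bernik and F.~G\"otze. The distribution of close conjugate
algebraic numbers. \emph{Compos. Math.}, 146, 2010.

\bibitem[Bhattacharya and Ghosh(1978)]{BG78}
R.~N. Bhattacharya and J.~K. Ghosh. On the validity of the formal Edgeworth
expansion. \emph{Ann. Statist.}, 6, 1978.

\bibitem[Bhattacharya and Ranga~Rao(1976)]{BR76}
R.~N. Bhattacharya and R.~Ranga~Rao. \emph{Normal Approximation and Asymptotic
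Expansions}. Wiley, 1976.

\bibitem[Bobkov(2018)]{Bo18}
S.~G. Bobkov. Central limit theorem and Diophantine approximations.
\emph{J. Theoret. Probab.}, 31, 2018.

\bibitem[Breuillard and de~Saxc\'e(2021)]{BS21}
E.~Breuillard and N.~de~Saxc\'e. A subspace theorem for manifolds. arXiv
preprint, 2021.

\bibitem[Cassels(1959)]{Ca59}
J.~W.~S. Cassels. \emph{An Introduction to the Geometry of Numbers}. Springer,
1959.

\bibitem[de~Saxc\'e(2023)]{Sa23}
N.~de~Saxc\'e. Non-divergence in the space of lattices. \emph{Groups Geom.
Dyn.}, 17, 2023.

\bibitem[Dolgopyat and Fernando(2023)]{DF23}
D.~Dolgopyat and K.~Fernando. An error term in the central limit theorem for
sums of discrete random variables. \emph{Int. Math. Res. Not.}, 2023.

\bibitem[Esseen(1945)]{Es45}
C.-G. Esseen. Fourier analysis of distribution functions. \emph{Acta Math.},
77, 1945.

\bibitem[Evans and Speed(1993)]{ES93}
S.~N. Evans and T.~P. Speed. Invariants of some probability models used in
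phylogenetic inference. \emph{Ann. Statist.}, 21, 1993.

\bibitem[G\"otze(1984)]{Go84}
F.~G\"otze. Expansions for von Mises functionals. \emph{Z. Wahrsch. Verw.
Gebiete}, 65, 1984.

\bibitem[G\"otze and Hipp(1978)]{GH78}
F.~G\"otze and C.~Hipp. Asymptotic expansions in the central limit theorem
under moment conditions. \emph{Z. Wahrsch. Verw. Gebiete}, 42, 1978.

\bibitem[Grayson(1984)]{Gr84}
D.~R. Grayson. Reduction theory using semistability. \emph{Comment. Math.
Helv.}, 59, 1984.

\bibitem[Kleinbock and Margulis(1998)]{KM98}
D.~Y. Kleinbock and G.~A. Margulis. Flows on homogeneous spaces and Diophantine
approximation on manifolds. \emph{Ann. of Math.}, 148, 1998.

\bibitem[Mariadassou and Bar-Hen(2009)]{MB09}
M.~Mariadassou and A.~Bar-Hen. Assessing the distribution consistency of
sequential data. arXiv preprint, 2009.

\bibitem[Pfanzagl(1973)]{Pf73}
J.~Pfanzagl. Asymptotic expansions related to minimum contrast estimators.
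\emph{Ann. Statist.}, 1, 1973.

\bibitem[Puchkin and Ulyanov(2021)]{PU21}
N.~Puchkin and V.~Ulyanov. Inference via randomized test statistics.
arXiv:2112.06583, 2021.

\end{thebibliography}

\end{document}
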